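\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\St}{St}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
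\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\zh}{\hat z}
\newcommand{\wh}{\hat w}
\newcommand{\LOP}{{\rm LOP}}
\newcommand{\SEP}{{\rm SEP}}

\title{Optimal block order in semidefinite formulations of\\
bilinear optimization over ellipsoids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bilinear optimization over ellipsoids in $\R^n$ and $\R^m$, $n\ge m\ge2$, has an
exact formulation over the Lorentz separable cone. The known description of this
cone uses a semidefinite block of order $nm$ and $\Theta(n^2m^2)$ equations. We
show that blocks of order $m(m+3)/2$ suffice for every $n$. This order is the
exact minimum over all semidefinite representations when $n\ge2m$, and is within
a factor of two of the minimum otherwise. We also give a polynomial-size
representation with blocks of order $m(2m+3)$, and show that the original
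description stays exact with only $O(nm^3\log m)$ equations.
\end{abstract}

\section{Introduction}

Write $L_n=\{(y_0;\bar y)\in\R^n:\norm{\bar y}\le y_0\}$ for the Lorentz cone.
The Lorentz positive and Lorentz separable cones are the mutually dual closed
convex cones
\begin{align*}
\LOP(n,m)&=\{M\in\R^{n\times m}: ML_m\subset L_n\},\\
\SEP(n,m)&=\operatorname{cone}\{yx^T: y\in L_n,\ x\in L_m\}.
\end{align*}
Burer and Anstreicher \cite[Section 3]{BA} showed that the problem
\begin{equation}\label{eq:bilinear}
\min\{c^Tx+d^Ty+y^TRx:\ \norm x\le1,\ \norm y\le 1,\ x\in\R^m,\ y\in\R^n\},
\end{equation}
to which bilinear optimization over two ellipsoids reduces, is a linear problem
over
\begin{equation}\label{eq:hull}
\{Z\in\SEP(n+1,m+1): Z_{00}=1\}.
\end{equation}
This set is the convex hull of the feasible matrices $(1;y)(1;x)^T$. Hildebrand
had described $\LOP(n+1,m+1)$ by a linear matrix inequality (LMI), first of
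exponential order \cite{H07} and then of order $nm$ \cite{H11}. The second
description turns \eqref{eq:bilinear} into the exact ``Full SEP'' program of
\cite{BA}, which has one block of order $nm$ and $nm(n-1)(m-1)/4$ homogeneous
equations. These two quantities are identified in \cite{BA} as the obstacle to
using the formulation in larger dimensions. A single instance of
\eqref{eq:bilinear} can be solved without it, but the relaxations of more general
quadratic problems in \cite[Section 4]{BA} use the whole cone as a constraint.

In this paper we reduce each of the two quantities, and determine how far the
first can be reduced. A \emph{semidefinite representation} of a set expresses it
as $\{x:\exists u,\ A_j(x,u)\succeq0,\ j=1,\dots,N\}$, where the blocks $A_j$ are
symmetric matrices depending affinely on $(x,u)$. The least possible order of the
largest block is Averkov's \emph{semidefinite extension degree} \cite{Av}. It has
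the same value for $\SEP(n+1,m+1)$, $\LOP(n+1,m+1)$ and \eqref{eq:hull}
\cite[Proposition 1.6 and Corollary 1.8]{S21}, and we denote this value by
$\delta(n,m)$. By transposition we may assume that $n\ge m$, and we take $m\ge2$
throughout. To our knowledge, the best previous upper bound for general $n$ and
$m$ is Hildebrand's $\delta(n,m)\le nm$. We prove that
\[
\frac{m^2+6m-3}{4}\le\delta(n,m)\le\frac{m(m+3)}2,
\qquad\text{with}\quad \delta(n,m)=\frac{m(m+3)}2\ \text{ if } n\ge2m.
\]
Lower bounds on block order for other cones have been obtained from
neighborliness \cite{Av,Fa,Sa}. Li and Shu \cite{LS} recently used the dimension
of the set of extreme points to bound the sum of the block orders. Their bound is
sharp for a ball, but for \eqref{eq:hull} and its polar it is only
$O(\sqrt{nm})$.

In Section \ref{sec:poly} we express $\LOP(n+1,m+1)$ as a cone of nonnegative
polynomials and find convenient generators. In Section \ref{sec:upper} we
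construct the representations with small blocks. Section \ref{sec:lower} contains
the lower bounds, which allow any finite number of blocks and auxiliary
variables. In Section \ref{sec:eq} we keep the block of order $nm$ and reduce the
number of equations. Table \ref{tab:sizes} lists the resulting representations.
They are constructed by random sampling, and each is exact for all objectives
simultaneously.

\begin{table}[htbp]
\centering
\caption{Exact representations of $\SEP(n+1,m+1)$; $C_m$ depends only on $m$.}
\label{tab:sizes}
\vskip 10pt
\begin{tabular}{l c c c}
\toprule
 & block order & blocks & equations\\
\midrule
\cite{BA,H11} & $nm$ & $1$ & $\Theta(n^2m^2)$\\
Theorem \ref{thm:upper}(a) & $m(m+3)/2$ & $C_mn^2$ & $\Theta(n^2m^2)$\\
Theorem \ref{thm:upper}(b) & $m(2m+3)$ & $O(n^2m\log^2m)$ & $\Theta(n^2m^2)$\\
Theorem \ref{thm:eq} & $nm$ & $1$ & $O(nm^3\log m)$\\
\bottomrule
\end{tabular}
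\end{table}

\medskip
\noindent{\bf Notation} We write $S^r$ and $\cA(r)$ for the symmetric and
skew-symmetric $r\times r$ matrices, $\ip AB=\tr(A^TB)$, and
$\sym(A)=(A+A^T)/2$. The matrices $\Omega_{ij}=e_ie_j^T-e_je_i^T$, $i<j$, form a
basis of $\cA(m)$. For matrices, $\norm\cdot$ is the spectral norm and
$\norm\cdot_F$ the Frobenius norm. A semicolon stacks vectors or matrices, and
$\St(p,r)=\{Q\in\R^{p\times r}:Q^TQ=I\}$. A Gaussian matrix has independent
standard normal entries. Constants in $O(\cdot)$ are absolute. Standard facts
about semialgebraic sets and functions can be found in \cite{BCR}.

\section{The Lorentz positive cone and nonnegative polynomials}\label{sec:poly}

We begin with Hildebrand's description. For $u=(u_0;\bar u)\in\R^r$ let
\[
\phi(u)=(u_0^2+\norm{\bar u}^2;\ u_0^2-\norm{\bar u}^2;\ 2u_0\bar u).
\]
The map $\phi$ takes $\R^r$ onto the boundary of $L_{r+1}$. For
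$M\in\R^{(n+1)\times(m+1)}$, let $\cW(M)$ be the unique matrix in
$S^n\otimes S^m$ such that
\[
(u\otimes v)^T\cW(M)(u\otimes v)=\phi(u)^TM\phi(v)
\qquad\text{for all } u\in\R^n,\ v\in\R^m.
\]
This is the map $\cW$ of \cite{BA,H11}. Its adjoint $\cW^*$ is defined on
$S^{nm}$.

\begin{proposition}[{\cite{H11}, \cite[Proposition 2]{BA}}]\label{prop:H}
$\SEP(n+1,m+1)$ is the set of matrices $\cW^*(T)$ with $T\succeq0$ and
$\ip TJ=0$ for all $J\in\cA(n)\otimes\cA(m)$.
\end{proposition}

From now on $p=n-1$, $z\in\R^p$, $w\in\R^{m-1}$, $\zh=(1;z)$ and $\wh=(1;w)$. Put
\[
f_M(z,w)=\phi(\zh)^TM\phi(\wh).
\]
The map $M\mapsto f_M$ is an isomorphism onto the span of the products of one of
$1,z_i,\norm z^2$ with one of $1,w_j,\norm w^2$. Let $\cP$ be the cone of
nonnegative polynomials in this span. Nonnegative multiples of the vectors
$\phi(\zh)$ are dense in the boundary of $L_{n+1}$, and likewise for $\phi(\wh)$.
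Hence $M\in\LOP(n+1,m+1)$ if and only if $f_M\in\cP$. The cone $\cP$ is invariant
under the substitutions
\[
(z,w)\mapsto(sz+z^0,\ tw+w^0),\qquad s,t>0,
\]
which we call \emph{rescalings}.

A \emph{Gram matrix} of $f$ is an $H\in S^{nm}$ with
$f=(\zh\otimes\wh)^TH(\zh\otimes\wh)$. Since
$S^{nm}=(S^n\otimes S^m)\oplus(\cA(n)\otimes\cA(m))$, the Gram matrices of $f_M$
are exactly the matrices $\cW(M)+J$ with $J\in\cA(n)\otimes\cA(m)$. All of our
representations come from the next lemma.

\begin{lemma}\label{lem:dual}
Let $\cJ$ be a subspace of $\cA(n)\otimes\cA(m)$, and let $U_1,\dots,U_N$ be
matrices with $nm$ rows. Suppose that $\cP$ is the closed conic hull of a set of
polynomials $f_M$, each satisfying $\cW(M)+J=\sum_jU_jP_jU_j^T$ for some
$J\in\cJ$ and $P_j\succeq0$. Then
\begin{equation}\label{eq:rep}
\SEP(n+1,m+1)=\{\cW^*(T): T\in S^{nm},\ U_j^TTU_j\succeq0\ \forall j,\
\ip TJ=0\ \forall J\in\cJ\}.
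\end{equation}
\end{lemma}

\begin{proof}
The matrix $T=(u\otimes v)(u\otimes v)^T$ satisfies the constraints, and
$\cW^*(T)=\phi(u)\phi(v)^T$. Every separable matrix is a sum of such images,
which gives one inclusion. Conversely, let $T$ satisfy the constraints. For $M$
as in the hypothesis,
\[
\ip{\cW^*(T)}M=\ip T{\cW(M)+J}=\sum_j\ip{U_j^TTU_j}{P_j}\ge0.
\]
The inequality extends to all $M\in\LOP(n+1,m+1)$, so $\cW^*(T)$ is separable.
\end{proof}

For $Q\in\St(p,m)$ define
\[
g_Q(z,w)=\norm z^2\norm\wh^2-2z^TQ\wh+1.
\]
Then $g_Q\ge(\norm z\norm\wh-1)^2$, so $g_Q\in\cP$. The following lemma is a
polynomial version of Hildebrand's description of the extreme rays of the Lorentz
positive cone \cite{H05}. We include a proof.

\begin{lemma}\label{lem:gen}
If $n>m$, then $\cP$ is the closed conic hull of the rescalings of the
polynomials $g_Q$, $Q\in\St(p,m)$.
\end{lemma}

\begin{proof}
It is enough to treat $M$ in the interior of $\LOP(n+1,m+1)$. Then
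$y^TMx\ge cy_0x_0$ on $L_{n+1}\times L_{m+1}$ for some $c>0$. Let
$D=\diag(1,-1,\dots,-1)$, of either order. The function $y^TMx$ attains its
minimum over the points of $L_{n+1}\times L_{m+1}$ with $y^TDy=x^TDx=1$. Choose
Lorentz transformations $\Lambda,\Lambda'$ (linear maps preserving the form $D$
and the cone) that take the first coordinate vectors to a minimizing pair.
Stationarity gives $\Lambda^TM\Lambda'=\diag(\mu,R)$, and positivity gives
$\norm R\le\mu$. Thus $R$ is a convex combination of matrices $-\mu O$ with
$O\in\St(n,m)$. It follows that $M$ is a nonnegative combination of matrices
$D\Theta$, where $\Theta=\Lambda\diag(1,O)(\Lambda')^{-1}$ satisfies
\[
\Theta^TD\Theta=D,\qquad \Theta L_{m+1}\subset L_{n+1}.
\]
Since $n>m$, an arbitrarily small rotation of the last $n$ coordinates ensures
that $y^*=(1;-1;0)$ is not in the range of $\Theta$. We may therefore assume
this.

Write $\Theta\phi(\wh)=(v_0;v_1;b)$, $\alpha=v_0+v_1$ and $\gamma=v_0-v_1$. Then
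\[
f_{D\Theta}=\alpha(w)\norm z^2-2z^Tb(w)+\gamma(w),\qquad \alpha\gamma=\norm b^2.
\]
The functional $y\mapsto(y^*)^TDy=y_0+y_1$ is positive on $L_{n+1}$ away from the
ray of $y^*$. Hence $\alpha(w)\ge c'\norm\wh^2$ for some $c'>0$. After rescaling
$w$ and multiplying the polynomial by a positive constant, we have
$\alpha=\norm\wh^2$. A translation of $z$ by $z^0$ replaces $b$ by
$b-\alpha z^0$ and preserves the identity $\alpha\gamma=\norm b^2$. We use it to
remove the $\norm w^2$ term of $b$, so that $b=B\wh$ for some
$B\in\R^{p\times m}$. Comparing degrees in $\norm{B\wh}^2=\gamma(w)\norm\wh^2$
shows that $\gamma$ is constant, and then $B^TB=\gamma I$. If $\gamma>0$, the
polynomial is $\gamma g_Q(z/\sqrt\gamma,w)$ with $Q=B/\sqrt\gamma$. If
$\gamma=0$, it is $\lim_{s\to\infty}s^{-2}g_Q(sz,w)$ for any $Q$.
\end{proof}

\section{Representations with smaller blocks}\label{sec:upper}

For spaces of functions $\cU_1,\dots,\cU_N$, let $\Sigma(\cU_1,\dots,\cU_N)$ be
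the cone of finite sums of squares of elements of $\cU_1\cup\dots\cup\cU_N$. Our
aim is to place every $g_Q$ in one such cone, with spaces of small dimension that
do not depend on $Q$. We start from Lagrange's identity: for $\xi\in\R^m$,
\begin{equation}\label{eq:lagrange}
g(\xi,w):=\norm\xi^2\norm\wh^2-2\xi^T\wh+1
=(\xi^T\wh-1)^2+\sum_{i<j}(\xi^T\Omega_{ij}\wh)^2.
\end{equation}

\subsection{Averaging over left inverses}

In this subsection $n>m$. We will write $g_Q$ as an average of copies of $g$.

\begin{lemma}\label{lem:avg}
Let $Q\in\St(p,m)$. Suppose that $F_i\in\R^{m\times p}$ and $\lambda_i\ge0$
satisfy $F_iQ=I$ and $\sum_i\lambda_iF_i^TF_i=I$. Then
$g_Q(z,w)=\sum_i\lambda_ig(F_iz,w)$.
\end{lemma}

\begin{proof}
Multiplying $\sum_i\lambda_iF_i^TF_i=I$ by $Q$ on the right gives
$\sum_i\lambda_iF_i^T=Q$. Multiplying this by $Q^T$ on the left gives
$\sum_i\lambda_i=1$. The three identities match the three terms of $g_Q$.
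\end{proof}

If $G\in\R^{a\times p}$ and $Y=GQ$ has rank $m$, define
\[
F(G,Q)=(Y^TY)^{-1}Y^TG,\qquad \tau(Y)=\tr\big((Y^TY)^{-1}\big).
\]
Then $F(G,Q)$ is a left inverse of $Q$ whose rows lie in the row space of $G$. To
find one list of matrices $G$ that serves every $Q$, we use two results from
learning theory.

\begin{proposition}\label{prop:vc}
Consider a family of subsets of a Euclidean space, indexed by $k$ real
parameters. Suppose that membership is given by a fixed Boolean combination of
$s$ polynomial inequalities of degree at most $t$ in the point and the
parameters. Then the family has VC dimension at most $\Delta=2k\log_2(8est)$
{\rm\cite{GJ}}. Moreover, for any Borel probability distribution and
$0<\epsilon,\eta\le1/2$, a sample of
$O(\epsilon^{-1}(\Delta\log\epsilon^{-1}+\log\eta^{-1}))$ independent points
meets every member of measure at least $\epsilon$, with probability at least
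$1-\eta$ {\rm\cite{BEHW}}.
\end{proposition}

\begin{lemma}\label{lem:sample}
Let $a\ge m$, $\sigma\in\{-1,1\}$ and $0<\epsilon\le1/2$. Let $\cY$ be either the
set of all $a\times m$ matrices of rank $m$, or an open Frobenius ball inside
that set. Suppose that a Gaussian $a\times m$ matrix $Y$ satisfies
\[
\Pr\big(Y\in\cY,\ \sigma(\tau(Y)-1)\le0\big)\ge\epsilon.
\]
Then, with probability at least $1-2^{-n}$, a list of
$O(n^2(\log m)\,\epsilon^{-1}\log\epsilon^{-1})$ independent Gaussian $a\times p$
matrices has the following property. For all $Q\in\St(p,m)$ and $X\in S^p$ with
\begin{equation}\label{eq:sign}
\tr X<0,\qquad \sigma\big(\tr X-\tr(Q^TXQ)\big)\ge0,
\end{equation}
some $G$ in the list satisfies
\begin{equation}\label{eq:hit}
GQ\in\cY,\qquad \ip X{F(G,Q)^TF(G,Q)}<0.
\end{equation}
\end{lemma}

\begin{proof}
Fix $Q$ and $X$ satisfying \eqref{eq:sign}, and complete $Q$ to an orthogonal
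matrix $(Q,Q_\perp)$. For Gaussian $G$, the matrices $Y=GQ$ and
$Y_\perp=GQ_\perp$ are independent and Gaussian, and
\[
F=F(G,Q)=Q^T+(Y^TY)^{-1}Y^TY_\perp Q_\perp^T.
\]
Consequently $\mathbb E(F^TF\mid Y)=QQ^T+\tau(Y)Q_\perp Q_\perp^T$. Given $Y$,
the quantity $\ip X{F^TF}$ is a polynomial of degree at most two in $Y_\perp$,
with mean
\[
\tr X+(\tau(Y)-1)\big(\tr X-\tr(Q^TXQ)\big).
\]
This mean is negative if $\sigma(\tau(Y)-1)\le0$. Let $\psi$ be the polynomial
minus its mean. Gaussian hypercontractivity \cite[Theorem 5.10]{Ja} gives
$\norm\psi_{L^4}\le3\norm\psi_{L^2}$, so $\norm\psi_{L^2}\le9\norm\psi_{L^1}$ by
H\"older's inequality. Since
\[
\tfrac12\norm\psi_{L^1}=\mathbb E\max(-\psi,0)
\le\norm\psi_{L^2}\Pr(\psi\le0)^{1/2},
\]
we get $\Pr(\psi\le0)\ge1/324$, which also holds if $\psi=0$. Thus the set of $G$
satisfying \eqref{eq:hit} has Gaussian measure at least $\epsilon/324$.

These sets are indexed by $(Q,X)$, that is, by at most $2n^2$ parameters. After
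multiplying the second condition in \eqref{eq:hit} by $\det(Y^TY)^2$, each set is
defined by two polynomial inequalities of degree at most $8m$ in $(G,Q,X)$. The
VC dimension is therefore $O(n^2\log m)$, and Proposition \ref{prop:vc} applies.
\end{proof}

\begin{corollary}\label{cor:avg}
Join two lists having the property in Lemma \ref{lem:sample}, one for each sign
$\sigma$, possibly with different $a$ and $\cY$. Then every $g_Q$ is a
nonnegative combination of polynomials $g(F(G,Q)z,w)$, where $G$ is in the joined
list and $GQ$ is in the corresponding set $\cY$.
\end{corollary}

\begin{proof}
Fix $Q$. Every $X$ with $\ip XI<0$ satisfies \eqref{eq:sign} for one of the
signs, and so satisfies \eqref{eq:hit} for some $G$. By Farkas' lemma, $I$ is a
nonnegative combination of the matrices $F(G,Q)^TF(G,Q)$ in question. Now apply
Lemma \ref{lem:avg}.
\end{proof}

\subsection{Construction of the blocks}

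The next lemma gives a decomposition of $g$ that uses smaller spaces than the
span of all products $\xi_i\wh_j$, and that survives small linear changes of
$\xi$. Let $\cC$ be the space of lower triangular $m\times m$ matrices whose last
diagonal entry is zero. It has dimension $m(m+1)/2-1$ and contains every matrix
supported on the first column. For $B\in\R^{m\times m}$ let
\[
\cU(B)=\{\xi^TA\wh+u^T\wh:\ A\in\R B+\cC,\ u\in\R^m\},
\qquad \dim\cU(B)\le\frac{m(m+3)}2.
\]

\begin{lemma}\label{lem:local}
There are finitely many matrices $B_l\in\R^{m\times m}$ and an open Frobenius
ball $\cY$ of invertible matrices centered at $\sqrt m\,I$, all depending only on
$m$, such that $g(Y^{-1}\xi,w)\in\Sigma(\cU(B_1),\cU(B_2),\dots)$ for every
$Y\in\cY$.
\end{lemma}

\begin{proof}
Let $\cV=\R I\oplus\cA(m)$ and $k=\dim\cV$. For $B=cI+K\in\cV$, put
$h_B(\xi,w)=\xi^TB\wh-c$, and let $b(B)\in\R^k$ be the coordinate vector of $B$
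in the basis $I,\Omega_{ij}$. Since $h_B$ is linear in $B$, \eqref{eq:lagrange}
shows that
\begin{equation}\label{eq:frame}
\sum_l\mu_l\,b(B_l)b(B_l)^T=I\quad\Longrightarrow\quad g=\sum_l\mu_lh_{B_l}^2 .
\end{equation}
Choose $B_l\in\cV$ so that the matrices $b(B_l)b(B_l)^T$ form a basis of $S^k$
and sum to $I$. To do so, take any basis of rank-one positive semidefinite
matrices and apply the congruence that takes their positive definite sum to $I$.

We have $\R^{m\times m}=\cV\oplus\cC$. For $Y$ near $\sqrt m\,I$, the matrix $Y$
is invertible and $\R^{m\times m}=\cV\oplus Y^T\cC$. Let $B_l(Y)$ be the
component in $\cV$ of $Y^TB_l/\sqrt m$ in this decomposition. It is continuous in
$Y$ and equals $B_l$ at $Y=\sqrt m\,I$. On a small enough ball $\cY$, the
matrices $b(B_l(Y))b(B_l(Y))^T$ therefore still form a basis, in which $I$ has
positive coordinates $\mu_l(Y)$. Applying \eqref{eq:frame} to the matrices
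$B_l(Y)$ gives
\[
g(Y^{-1}\xi,w)=\sum_l\mu_l(Y)\,h_{B_l(Y)}(Y^{-1}\xi,w)^2.
\]
Finally $Y^{-T}B_l(Y)\in\R B_l+\cC$, so $h_{B_l(Y)}(Y^{-1}\xi,w)\in\cU(B_l)$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $n\ge m\ge2$ and $\cJ=\cA(n)\otimes\cA(m)$. In each of the following cases
there are matrices $U_1,\dots,U_N$, each with at most $d$ columns, for which
\eqref{eq:rep} holds:
\begin{enumerate}
\item[\rm(a)] $d=m(m+3)/2$ and $N\le C_mn^2$, where $C_m$ depends only on $m$;
\item[\rm(b)] $d=m(2m+3)$ and $N=O(n^2m\log^2m)$.
\end{enumerate}
In particular, $\delta(n,m)\le m(m+3)/2$.
\end{theorem}

\begin{proof}
First let $n>m$. It suffices to find subspaces $\cU_1,\dots,\cU_N$ of the span of
the entries of $\zh\otimes\wh$ that have dimension at most $d$, are invariant
under rescalings, and satisfy $g_Q\in\Sigma(\cU_1,\dots,\cU_N)$ for all $Q$.
Indeed, let the columns of $U_j$ be the coefficient vectors of a basis of
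$\cU_j$. Every rescaling of every $g_Q$ then has a Gram matrix
$\sum_jU_jP_jU_j^T$ with $P_j\succeq0$, and Lemmas \ref{lem:dual} and
\ref{lem:gen} apply.

(a) Take $a=m$ and the ball $\cY$ of Lemma \ref{lem:local}. Since
$\tau(s\sqrt m\,I)=s^{-2}$, both $\{\tau<1\}$ and $\{\tau>1\}$ meet $\cY$ in
nonempty open sets. Lemma \ref{lem:sample} thus applies to both signs, with
$\epsilon$ depending only on $m$. For each $G$ in the joined list and each $l$,
take the space
\[
\{h(Gz,w):h\in\cU(B_l)\}=\{(Gz)^TA\wh+u^T\wh:\ A\in\R B_l+\cC,\ u\in\R^m\}.
\]
Rescaling $z$ multiplies $A$ by a scalar and changes $u$. Rescaling $w$
multiplies $A$ by a scalar, adds a matrix supported on the first column, and
changes $u$. So these spaces are invariant. Here $F(G,Q)z=(GQ)^{-1}Gz$, and the
required decomposition of $g_Q$ follows from Corollary \ref{cor:avg} and Lemma
\ref{lem:local}.

(b) Let $\cY$ consist of all matrices of rank $m$. Each diagonal entry of
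$(Y^TY)^{-1}$ is the reciprocal of the squared distance from one column of $Y$ to
the span of the others. For Gaussian $Y$, this squared distance is
$\chi^2$-distributed with $a-m+1$ degrees of freedom. For $\sigma=1$ take
$a=2m+2$. Then $\mathbb E\tau=m/(m+1)$, and Markov's inequality allows
$\epsilon=1/(m+1)$. For $\sigma=-1$ take $a=m$. Then
$\Pr(\tau\ge1)\ge\Pr(\chi_1^2\le1)\ge1/2$. The joined list has
$O(n^2m\log^2m)$ members. For each member $G$, take the span of the entries of
$(1;Gz)\otimes\wh$. This space is invariant under rescalings and has dimension at
most $(2m+3)m$. By \eqref{eq:lagrange}, $g(F(G,Q)z,w)$ is a sum of squares of its
elements, and Corollary \ref{cor:avg} applies again.

Finally let $n=m$. Setting the last coordinate of $z$ to zero maps the cone $\cP$
for $(m+1,m)$ onto the cone $\cP$ for $(m,m)$; surjectivity follows by appending
a zero row to $M$. We make the same substitution in the generators and spaces
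constructed for $(m+1,m)$, and apply Lemma \ref{lem:dual}.
\end{proof}

\section{Lower bounds on the block order}\label{sec:lower}

We now consider arbitrary semidefinite representations. The link with sums of
squares is a result of Scheiderer.

\begin{proposition}[{\cite[Theorem 2.10 and Remark 2.12]{S21}}]\label{prop:S}
Let $K$ be a closed convex set of semidefinite extension degree at most $d$,
where $d\ge1$. There are finitely many spaces $\cU_j$ of semialgebraic functions
on $K$, each of dimension at most $d$, such that every affine function
nonnegative on $K$ belongs to $\Sigma(\cU_1,\dots,\cU_N)$.
\end{proposition}

\subsection{Reduction to spaces of polynomials}

The invariance of $\cP$ lets us replace these functions by polynomials without
increasing $d$. Magnification at a general point goes back to Scheiderer's work
on sets with no semidefinite representation \cite{S18}. The space of lowest
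Taylor terms used below is the least space of de Boor and Ron \cite{dBR}. Its
closure under differentiation at general points is also known \cite{Iz}, and we
repeat the short argument.

\begin{lemma}\label{lem:degen}
There are finitely many spaces $\cU_j$ of polynomials in $(z,w)$, each of
dimension at most $\delta(n,m)$ and closed under partial differentiation, such
that $\cP\subset\Sigma(\cU_1,\dots,\cU_N)$.
\end{lemma}

\begin{proof}
Write $x=(z,w)$. Apply Proposition \ref{prop:S} to $\SEP(n+1,m+1)$ and compose
with $x\mapsto\phi(\zh)\phi(\wh)^T$. Semialgebraic functions are analytic on a
dense open set. On some open ball we therefore obtain spaces $\cV_j$ of analytic
functions, of dimension at most $\delta(n,m)$, with
$\cP\subset\Sigma(\cV_1,\dots,\cV_N)$.

Let $\cV_j^k(x)$ consist of the elements of $\cV_j$ whose derivatives of order
less than $k$ vanish at $x$. This is the kernel of a matrix depending
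analytically on $x$, so its dimension is locally constant on a dense open set. By
Baire's theorem there is a point at which each of these countably many dimensions
is locally constant. Since $\cP$ is invariant under translations, we may take
this point to be $0$. Let $\cU_j$ be spanned by the degree $k$ Taylor terms of
the elements of $\cV_j^k(0)$, for $k=0,1,\dots$. By analyticity $\cV_j^k(0)=0$
for large $k$, and hence $\dim\cU_j=\dim\cV_j$.

Let $u\in\cV_j^k(0)$ with $k\ge1$. Local constancy of the dimension gives a
smooth family $u_x\in\cV_j^k(x)$ with $u_0=u$. Let $\dot u\in\cV_j$ be the
derivative of this family with respect to the parameter $x_i$ at $0$.
Differentiating $(\partial^\alpha u_x)(x)=0$ gives
\[
\partial^\alpha\dot u(0)+\partial^\alpha\partial_iu(0)=0,\qquad|\alpha|\le k-1.
\]
Thus $-\dot u\in\cV_j^{k-1}(0)$, and its degree $k-1$ term is $\partial_i$
applied to the degree $k$ term of $u$. So $\cU_j$ is closed under
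differentiation.

Choose a basis of $\cV_j$ adapted to the filtration $\cV_j^k(0)$. Replace each
basis element $u$, of vanishing order $k$, by $t^{-k}u(tx)$, and collect these
functions in a vector $v_j^t(x)$. As $t\downarrow0$, $v_j^t$ converges uniformly
on the unit ball to a vector $v_j$ whose entries form a basis of $\cU_j$. Let
$f\in\cP$. The polynomial $f(x/t)$ is also in $\cP$, and we evaluate its
decomposition at $tx$. For small $t$ this gives $P_j^t\succeq0$ with
\[
f(x)=\sum_jv_j^t(x)^TP_j^tv_j^t(x),\qquad\norm x\le1.
\]
Integrate over the unit ball. The matrices $\int v_j^t(v_j^t)^T$ have positive
definite limits, so the $P_j^t$ stay bounded. Passing to a subsequence gives
$f=\sum_jv_j^TP_jv_j$ with $P_j\succeq0$ on the ball, and hence as polynomials.
\end{proof}

\subsection{A dimension count}

We will see that a decomposition of $g_Q$ must use a polynomial $z^TB\wh-1$ with
$\sym(Q^TB)=I$. The next lemma limits the set of $Q$ that one matrix $B$ can
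serve.

\begin{lemma}\label{lem:fiber}
Let $1\le r\le p$, $p\ge2$ and $\kappa=\max(0,2r-p)$. For every
$B\in\R^{p\times r}$, the set $\cF_B=\{Q\in\St(p,r):\sym(Q^TB)=I\}$ satisfies
\[
\dim\cF_B\le\dim\St(p,r)-\frac{r(r+1)}2+\frac{\kappa(\kappa+2)}4.
\]
\end{lemma}

\begin{proof}
We may assume that $\cF_B\ne\emptyset$, so $\rank B=r$. Let $h=p-r$. Since
$\dim\St(p,r)=r(r-1)/2+rh$, the claimed bound is
\[
\beta(r)=r(h-1)+\kappa(\kappa+2)/4,\qquad\kappa=\max(0,r-h).
\]
Put $H=B^TB-I$ and
\[
\cG=\{(K,R)\in\cA(r)\times\R^{h\times r}:K^TK+R^TR=H\}.
\]
The orthogonal matrices $O=(Q,Q_\perp)$ with $Q\in\cF_B$ form a set of dimension
$\dim\cF_B+h(h-1)/2$. For each of them, $O^TB=(I+K;R)$ with $(K,R)\in\cG$. Each
nonempty fiber of $O\mapsto(K,R)$ is a coset of the group of orthogonal matrices
fixing $B$, which has dimension $h(h-1)/2$. Hence $\dim\cF_B\le\dim\cG$.

For $(K,R)\in\cG$, both $K$ and $R$ vanish on $\ker H$. Restriction to
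$(\ker H)^\perp$ identifies $\cG$ with a set of the same form, with the same $h$
and with $r'=\rank H$ in place of $r$. We have $\beta(r')\le\beta(r)$. This is
clear if $h\ge1$, and if $h=0$ it follows from $\beta(r)=r(r-2)/4$ and $r=p\ge2$.
If $r'=0$ then $\cG$ is a point and $\beta(0)=0$. It therefore suffices to prove
$\dim\cG\le\beta(r)$ when $H\succ0$, for any $r\ge1$ and $h\ge0$.

Fix $\nu$ with $\kappa\le\nu\le r$. The pairs $(K,R)$ with $\dim\ker R=\nu$ form
a manifold of dimension
\[
r(r-1)/2+rh-\nu(h-r+\nu).
\]
Consider the map $(K,R)\mapsto K^TK+R^TR$ on this manifold, at a point of $\cG$.
Let $\mathcal S\subset S^r$ be the orthogonal complement of the image of its
differential, and let $S\in\mathcal S$. Varying $K$ shows that $KS$ is symmetric,
so $KS=-SK$. The variation $R(I+tS)$ shows that $RS=0$.

Let $E$ be the sum of the ranges of all $S\in\mathcal S$. Then $E\subset\ker R$
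and $KE\subset E$. As $H\succ0$, the skew-symmetric map $K$ is nonsingular on
$E$, so $\dim E=2k\le\nu$ for an integer $k$. The complexification of $E$ is
$E_+\oplus\overline{E_+}$, where $E_+$ is spanned by the eigenvectors of $K$ with
eigenvalues on the positive imaginary axis. Each $S\in\mathcal S$ maps $E_+$ into
$\overline{E_+}$, and is determined by the complex symmetric form $u^TSv$ on
$E_+$. Indeed, if this form vanishes, taking $u=\overline{Sv}$ gives $SE_+=0$.
Then $S=0$, because $S$ is real and vanishes on $E^\perp$. It follows that
$\dim\mathcal S\le k(k+1)\le\nu(\nu+2)/4$.

The differential thus has rank at least $r(r+1)/2-\nu(\nu+2)/4$ at every point of
$\cG$ in the manifold. Since $h-r+\nu\ge\nu-\kappa$, this part of $\cG$ has
dimension at most
\[
r(h-1)+\frac{\nu(\nu+2)}4-\nu(\nu-\kappa)
=\beta(r)-\frac{(\nu-\kappa)(3\nu-\kappa-2)}4\le\beta(r).
\]
Taking the union over $\nu$ completes the proof.
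\end{proof}

\begin{theorem}\label{thm:lower}
If $n\ge2m$, then $\delta(n,m)=m(m+3)/2$. If $m\le n<2m$, then
\[
\delta(n,m)\ge\frac{m(m+3)}2-\frac{(2m-n)^2+3}4\ge\frac{m^2+6m-3}4.
\]
\end{theorem}

\begin{proof}
If $n\ge2m$, let $r=m$ and $v=\wh$. If $n<2m$, let $r=m-1$ and $v=w$. In both
cases, for each $Q\in\St(p,r)$,
\[
f=\norm z^2\norm v^2-2z^TQv+1\in\cP.
\]
Write $f=\sum_lh_l^2$, where each $h_l$ lies in one of the spaces $\cU_j$ of
Lemma \ref{lem:degen}. Leading terms of squares cannot cancel, so $h_l$ has
degree at most one in $z$ and at most one in $w$. Since $f(0,w)=1$, the
polynomial $h_l(0,w)$ is bounded and hence constant. When $v=w$, the same holds
for $h_l(z,0)$. Consequently
\[
h_l=z^TB_lv-c_l,\qquad B_l\in\R^{p\times r},\qquad\sum_lc_l^2=1.
\]
For $v\ne0$, $f$ vanishes at $z=Qv/\norm v^2$, and so does each $h_l$. This gives
$\sym(Q^TB_l)=c_lI$. Choosing $l$ with $c_l\ne0$, we find that some $\cU_j$
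contains a polynomial $z^TBv-1$ with $Q\in\cF_B$. A nonzero space of polynomials
closed under differentiation contains the constants. Hence $B$ belongs to the
linear space
\[
\cB_j=\{B\in\R^{p\times r}:z^TBv\in\cU_j\}.
\]

The finitely many semialgebraic sets $\bigcup_{B\in\cB_j}\cF_B$ therefore cover
$\St(p,r)$. Fix $j$ for which this set has full dimension. Then
$\dim\St(p,r)\le\dim\cB_j+\max_B\dim\cF_B$, and Lemma \ref{lem:fiber} gives
\begin{equation}\label{eq:dimB}
\dim\cB_j\ge\frac{r(r+1)}2-\frac{\kappa(\kappa+2)}4,\qquad\kappa=\max(0,2r-p).
\end{equation}
Also, $\cB_j$ contains a matrix $B$ of rank $r$. This gives \eqref{eq:dimB} in
the one case $p=r=1$ that the lemma does not cover. Differentiating $z^TBv$ with
respect to $z$ shows that $\cU_j$ contains the entries of $Bv$, and hence the
entries of $v$.

If $n\ge2m$, then $\kappa\le1$, so \eqref{eq:dimB} and integrality give
$\dim\cB_j\ge m(m+1)/2$. Adding the $m$ entries of $\wh$ gives
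$\dim\cU_j\ge m(m+3)/2$, which matches Theorem \ref{thm:upper}.

If $n<2m$, then $\kappa=2m-n-1$. Differentiating with respect to $w$ shows that
$\cU_j$ also contains the $m-1$ linearly independent entries of $B^Tz$. Counting
these, the entries of $w$, and the constant $1$, we obtain
\[
\dim\cU_j\ge\frac{m(m-1)}2-\frac{(2m-n)^2-1}4+2m-1
=\frac{m(m+3)}2-\frac{(2m-n)^2+3}4.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:square}
If $m\le n\le2m$, then every semidefinite representation of $\SEP(n+1,m+1)$,
$\LOP(n+1,m+1)$ or \eqref{eq:hull} has a block of order greater than $nm/4$.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:lower}, $4\delta(n,m)-nm\ge(n-m)(2m-n)+6m-3>0$.
\end{proof}

For all $n\ge m$ there is thus a polynomial-size representation whose block order
is within a factor of four of the minimum. It is given by Proposition
\ref{prop:H} if $n\le2m$, and by Theorem \ref{thm:upper}(b) otherwise.

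\section{A representation with fewer equations}\label{sec:eq}

The ``Lazy SEP'' experiments of \cite{BA} indicate that a given objective
typically needs only a small share of the equations in Proposition \ref{prop:H}.
We show that when $n$ is large compared with $m\log m$, one small system of
linear combinations of these equations works for all objectives. The proof adapts
the least-squares certificates used in low-rank matrix recovery \cite{CR}.

\begin{lemma}\label{lem:cert}
Let $p\ge m$. There is a subspace $\cK_0\subset\cA(p)$ of dimension
$O(pm\log m)$ with the following property. For every $Q\in\St(p,m)$ there are
$K_{ij}\in\cK_0$, $i<j$, such that the matrices $R_{ij}=K_{ij}-Q\Omega_{ij}Q^T$
satisfy
\[
R_{ij}Q=0,\qquad\Big\Vert\sum_{i<j}R_{ij}\otimes\Omega_{ij}\Big\Vert\le1.
\]
\end{lemma}

\begin{proof}
Let $A_1,\dots,A_k$ be independent standard Gaussian vectors in the Euclidean
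space $\cA(p)$. Let $\cK_0$ be their span, and put
$\cM(Z)=k^{-1/2}(\ip{A_l}Z)_{l=1}^k$. The restricted isometry theorem
\cite[Theorem 2.3]{CP} gives an absolute constant $C$ such that, for $k\ge Cpm$
and with probability at least $3/4$,
\begin{equation}\label{eq:rip}
\tfrac12\norm Z_F^2\le\norm{\cM(Z)}^2\le2\norm Z_F^2
\qquad\text{for all } Z\in\cA(p) \text{ with } \rank Z\le2m.
\end{equation}
Applying the upper bound to $Z=(uv^T-vu^T)/2$, for unit vectors $u,v$, shows that
$\norm{\cM^*(y)}\le\norm y$ for all $y\in\R^k$.

Given $Q$, let $\Pi=I-QQ^T$ and $\cT_Q=\{Z\in\cA(p):\Pi Z\Pi=0\}$. Elements of
$\cT_Q$ have rank at most $2m$, and $Z\mapsto\Pi Z\Pi$ is the projection onto
$\cT_Q^\perp=\{R\in\cA(p):RQ=0\}$. Suppose that the lower bound in \eqref{eq:rip}
holds on $\cT_Q$. For each $Y\in\cT_Q$ there is then a unique $Z\in\cT_Q$ with
$\cM^*\cM(Z)-Y\in\cT_Q^\perp$. Put $y_Q(Y)=\cM(Z)$. This vector is linear in $Y$,
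and $\norm{\cM(Z)}^2=\ip YZ$ gives
\begin{equation}\label{eq:y}
\norm{y_Q(Y)}\le\sqrt2\,\norm Y_F.
\end{equation}

First fix $Q$, and put $y_{ij}=y_Q(Q\Omega_{ij}Q^T)$ and $K_{ij}=\cM^*(y_{ij})$.
Then $R_{ij}=\Pi K_{ij}\Pi$. Condition on the projections of the $A_l$ onto
$\cT_Q$. They determine whether the lower bound holds on $\cT_Q$, and if so they
determine the $y_{ij}$. They are independent of the matrices $\Pi A_l\Pi$. View a
unit vector $u\in\R^p\otimes\R^m$ as a $p\times m$ matrix $U$ with columns $u_i$.
Then
\[
u^T\Big(\sum_{i<j}R_{ij}\otimes\Omega_{ij}\Big)u
=k^{-1/2}\sum_l\Big\langle\Pi A_l\Pi,\ \sum_{i<j}(y_{ij})_l\,U\Omega_{ij}U^T\Big\rangle .
\]
By \eqref{eq:y}, the matrix with columns $y_{ij}$ has norm at most $2$. Moreover,
\[
\sum_{i<j}\norm{U\Omega_{ij}U^T}_F^2\le2\sum_{i<j}\norm{u_i}^2\norm{u_j}^2\le1.
\]
The quadratic form above is therefore a centered normal variable of variance at
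most $4/k$. The norm of a symmetric matrix is at most twice the largest absolute
value of its quadratic form on a $1/4$-net of the unit sphere, and there is such
a net with at most $9^{pm}$ points. Hence
\begin{equation}\label{eq:half}
\Big\Vert\sum_{i<j}R_{ij}\otimes\Omega_{ij}\Big\Vert\le\frac12
\end{equation}
fails with conditional probability at most $2\cdot9^{pm}e^{-k/128}$.

Let $\eta=1/(28m^3)$, and take an $\eta$-net of $\St(p,m)$ in the spectral norm
with at most $(3/\eta)^{pm}$ points. For a suitable $k=O(pm\log m)$, a union
bound shows that with probability at least $1/2$ we have both \eqref{eq:rip} and
\eqref{eq:half} at every point of the net. Fix such an outcome.

Now let $Q$ be arbitrary. Choose a net point $Q'$ with $\norm{Q-Q'}\le\eta$, and
mark its data with primes. By \eqref{eq:half}, $\norm{R'_{ij}}\le1/2$, so
$\norm{K'_{ij}}\le2$. Since $\norm{\Pi-\Pi'}\le2\eta$, the matrix
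$\Delta_{ij}=\Pi K'_{ij}\Pi-\Pi'K'_{ij}\Pi'$ has norm at most $8\eta$. The
projection of $Q\Omega_{ij}Q^T-K'_{ij}$ onto $\cT_Q$ is
\[
Y_{ij}=Q\Omega_{ij}Q^T-Q'\Omega_{ij}Q'^T+\Delta_{ij},
\]
so $\norm{Y_{ij}}\le10\eta$ and $\norm{Y_{ij}}_F\le10\sqrt{2m}\,\eta$. For this
$Q$ we use $K_{ij}=K'_{ij}+\cM^*(y_Q(Y_{ij}))\in\cK_0$. Then
$R_{ij}\in\cT_Q^\perp$, so $R_{ij}=\Pi K_{ij}\Pi$, and
\[
\norm{R_{ij}-R'_{ij}}\le8\eta+20\sqrt m\,\eta\le m^{-2}.
\]
Summing over the fewer than $m^2/2$ pairs and using \eqref{eq:half} at $Q'$
completes the proof.
\end{proof}

\begin{theorem}\label{thm:eq}
Let $n\ge m\ge2$. There is a subspace $\cK\subset\cA(n)$ of dimension
$O(nm\log m)$ such that
\[
\SEP(n+1,m+1)=\{\cW^*(T):T\succeq0,\ \ip TJ=0\ \forall J\in\cK\otimes\cA(m)\}.
\]
This description has $O(nm^3\log m)$ equations.
\end{theorem}

\begin{proof}
If $n=m$, take $\cK=\cA(n)$ and use Proposition \ref{prop:H}. Otherwise let $\cK$
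consist of the matrices in $\cA(n)$ whose lower right $p\times p$ block lies in
the space $\cK_0$ of Lemma \ref{lem:cert}. Then $\dim\cK=\dim\cK_0+p$. By Lemma
\ref{lem:gen}, and Lemma \ref{lem:dual} with $N=1$ and $U_1=I$, it suffices to
show that each rescaling of each $g_Q$ has a positive semidefinite Gram matrix in
\begin{equation}\label{eq:space}
(S^n\otimes S^m)\oplus(\cK\otimes\cA(m)).
\end{equation}
A rescaling acts on Gram matrices by congruence with a Kronecker product. On the
first factor it multiplies the lower right $p\times p$ block by $s^2$. It
therefore preserves \eqref{eq:space}, and we need only consider $g_Q$ itself.

With $\Pi=I-QQ^T$ we have $g_Q=g(Q^Tz,w)+\norm{\Pi z}^2\norm\wh^2$. The squares
in \eqref{eq:lagrange} give a positive semidefinite Gram matrix for the first
term. Expanding them shows that its principal submatrix indexed by
$z\otimes\wh$ is
\[
QQ^T\otimes I+\sum_{i<j}(Q\Omega_{ij}Q^T)\otimes\Omega_{ij}.
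\]
For the second term, use the Gram matrix equal to
$\Pi\otimes I+\sum_{i<j}R_{ij}\otimes\Omega_{ij}$ on these indices and zero
elsewhere. It is positive semidefinite by Lemma \ref{lem:cert}, since
$R_{ij}=\Pi R_{ij}\Pi$. The sum of the two Gram matrices has principal submatrix
$I+\sum_{i<j}K_{ij}\otimes\Omega_{ij}$ with $K_{ij}\in\cK_0$. The definition of
$\cK$ places no restriction on the other entries, so the sum lies in
\eqref{eq:space}.
\end{proof}

\section{Conclusion}

The block of order $nm$ in the exact formulation of bilinear optimization over
two ellipsoids can be replaced by blocks of order $m(m+3)/2$, and for $n\ge2m$ no
semidefinite representation of the convex hull uses smaller blocks.
Alternatively, the number of equations can be made linear in $n$. Each of our
representations describes the whole separable cone, so it can be substituted into
the SEP relaxations of \cite[Section 4]{BA} without changing their values. We
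have not optimized the constants in the sampling arguments and make no claim
about running times in practice. We leave open the exact value of $\delta(n,m)$
in the range $m\le n<2m$, and whether the order $m(m+3)/2$ can be attained with a
number of blocks that is polynomial in $m$ as well as $n$.

\end{document}
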